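\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OP}{\mathcal{O}_{\P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\an}{\alpha_n}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{ass}[theo]{Assumption}
\newtheorem*{hypo}{Hypothesis}
\newtheorem*{alt}{Alternative}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title{Change-point inference on volatility under dependent,\\ endogenous and heavy-tailed noise}
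\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We test for jumps in the spot volatility of an It\^o semimartingale observed with microstructure noise. Bibinger and Madensoy obtained a Gumbel limit for this problem under i.i.d.\ noise with moments of all orders. We prove the same limit, on the same efficient scale, for noise that is serially dependent, heteroskedastic and correlated with the price, and that has only $p>2$ moments. The noise level may jump. The thresholds for the moments and for the memory of the noise are sharp. More generally, we determine the minimax detection exponent for every $p>1$ and for short and long memory, and we attain it by tests with the same Gumbel limit.

\medskip\noindent
\emph{Keywords:} Change-point analysis, dependent noise, heavy tails, minimax testing, volatility jump\\
\emph{MSC:} 62M10, 62G10, 62G32
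\end{abstract}

\section{Introduction}\label{sec:1}

To search for a volatility jump at an unknown time, one compares many local volatility estimates. Calibrating their largest difference requires control of the estimation errors far out in the tails, which is delicate when prices are recorded with noise. We model the efficient log-price by an It\^o semimartingale
\begin{equation}\label{eq:X}
X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad
J=\delta\1_{\{|\delta|\le1\}}*(\mu-\nu)+\delta\1_{\{|\delta|>1\}}*\mu .
\end{equation}
Here $W$ is a Brownian motion, $\mu$ is a Poisson random measure with compensator $\nu(ds,dz)=ds\,\nu_0(dz)$, and $\delta(s,z)$ is predictable. The data are
\begin{equation}\label{eq:Y}
Y_i=X_{i/n}+\varepsilon_i,\qquad i=0,\dots,n,
\end{equation}
and $n\to\infty$. The question is whether the path of $\sigma$ is H\"older continuous of order $\fa$ or has a jump.

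Without noise, \citet{BJV} solved this problem with maximum statistics of the type introduced by \citet{WZ}; see also \citet{JLL} for Gaussian couplings of spot volatility estimators. The work closest to ours is \citet{BM}. Their main result, Theorem 4.1 there, is a Gumbel limit for differences of spectral volatility estimates in model \eqref{eq:Y}. It assumes that the noise is i.i.d., independent of $X$ and has all moments. Empirically, noise is serially dependent, varies in size and is correlated with the price \citep{HL}. In their Remark 2.5, Bibinger and Madensoy conjecture that extensions in these three directions are possible.

Central limit theorems under such noise are known for integrated volatility and for spot volatility at a given time; see \citet{Var}, \citet{JLZ} and \citet{LL}. The feasible test of \citet{BW} examines finitely many times. It allows endogenous, finitely dependent noise with eight moments whose long-run variance is H\"older of order above $1/2$. These results do not control a maximum over all times. Uniform results under centered noise have relied on moments of all orders, as discussed by \citet[Section 2.3]{BHR}, who avoid moment conditions in a different model with one-sided noise.

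Our main theorem confirms the conjecture in all three directions at once, and it needs only $p>2$ moments, whatever the value of $\fa$. The limit law and the efficient variance $8\eta\sigma^3$ are retained, with $\eta^2$ now the local long-run variance of the noise. This variance may be H\"older of any positive order and may jump. The memory of the noise is measured by an exponent $d$, which equals $1/2$ for ARMA noise and is negative under long memory. For the longest admissible smoothing windows, the conditions on the two exponents are
\[
p>2\qquad\text{and}\qquad d>\frac{\fa}{2\fa+1}.
\]
If either inequality is reversed, every test loses a power of $n$ in the size of the jumps it can detect. We find this power, and we show that wider bins give a Gumbel test with the optimal exponent in these cases too.

Section \ref{sec:2} states the assumptions and Section \ref{sec:3} defines the statistics. Section \ref{sec:4} presents the limit theorems and the optimality result. All proofs are in Section \ref{sec:5}.

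\section{Testing problem and theoretical setup}\label{sec:2}

We work with a filtration $(\G_t)$ for which $W$ is a Brownian motion and $\mu$ a Poisson random measure. All ingredients of \eqref{eq:X} are adapted to a subfiltration $(\mathcal F_t)$, and $\varepsilon_i$ is $\G_{i/n}$-measurable. The model may depend on $n$, but the constant $K$ and the exponents below do not. We write
\[
\E_{i}=\E[\,\cdot\,|\,\G_{i/n}],\qquad \Delta_iW=W_{i/n}-W_{(i-1)/n},\qquad w_i=\sqrt n\,\Delta_iW,
\]
and use $\Delta_i$ in the same way for other processes and for sequences.

\begin{ass}\label{ass:X}
The volatility is c\`adl\`ag, $K^{-1}\le\sigma_t\le K$ and $|a_t|\le K$. Moreover, $|\delta(t,z)|\le\gamma(z)$ for a deterministic $\gamma$ with $\int(1\wedge\gamma^r)\,d\nu_0\le K$, where $r\in[0,2)$ and $0^0=0$.
\end{ass}

If $X$ does not depend on $n$, local bounds suffice. The usual localization \citep[Section 4.4.1]{JP} changes neither $W$ nor the noise.

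A process $Z$ is \emph{$\fa$-H\"older off} a random set $\Theta$ if there is $L_n=\OP(1)$ with $|Z_t-Z_s|\le L_n(t-s)^{\fa}$ for all $s<t$ such that $(s,t]\cap\Theta=\emptyset$. Fix $\fa\in(0,1]$ and put
\[
\fc=\frac{\fa}{2\fa+1}\in(0,1/3].
\]

\begin{hypo}[$H_0$]
The volatility is $\fa$-H\"older off $\Theta=\emptyset$.
\end{hypo}

\begin{alt}[$H_1(\delta_n)$]
The volatility is $\fa$-H\"older off a set $\Theta$ of $\OP(1)$ points. For some $\theta\in\Theta$ we have $|\sigma^2_\theta-\sigma^2_{\theta-}|\ge\delta_n$, and the distance of $\theta$ from $0$, $1$ and the other points of $\Theta$ is bounded away from zero in probability.
\end{alt}

The noise may have breaks of its own. Their times form a set $\cS$, which consists of at most $K$ deterministic times and of the points of a counting process with $(\G_t)$-intensity at most $K$. An array $(x_i)_{i\le n}$ has the \emph{local level} $(x(t))_{t\in[0,1]}$ \emph{of order} $\fb\in(0,1]$ if $x(\cdot)$ is adapted, bounded by $K$ and $\fb$-H\"older off $\cS$, and if
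\[
\max_{0\le i<i'\le n,\ i'-i\le j}\ \Big|\sum_{l=i+1}^{i'}\big(x_l-x(l/n)\big)\Big|=\OP(j^{1-\fb})
\]
for every integer sequence $j=j_n\in[\sqrt n,n]$.

\begin{ass}\label{ass:N}
For some $p>1$ and $d\in(-1/2,1/2]$ we have $\varepsilon_i=D_i+R_i$, with the following properties.
\begin{enumerate}
\item[(1)] $D_i$ is $\G_{i/n}$-measurable, $\E_{i-1}D_i=0$ and $\E_{i-1}|D_i|^p\le K$.
\item[(2)] For $U_i=R_1+\dots+R_i$ and every integer sequence $j=j_n\in[\sqrt n,n]$,
\[
\max_{0\le i\le n-j}\ \min_{c\in\R}\ \frac1j\sum_{l=1}^j|U_{i+l}-c|=\OP(j^{1/2-d}).
\]
\item[(3)] The array $\E_{i-1}[D_iw_i]$ has a local level $(\rho_t)$ of some order $\fb>\fc$.
\item[(4)] If $J\not\equiv0$ and $p<3$, then $\E_{i-1}\overline D_i^{\,3}\le K$ for $\overline D_i=\E[\,|D_i|\mid\G_{(i-1)/n}\vee\mathcal F_{i/n}]$.
\end{enumerate}
\end{ass}

Conditions (1) and (2) are a quantitative martingale approximation in the spirit of \citet{Gor}. The process $\rho$ measures endogeneity. Condition (4) limits how large the noise can become at a price jump. For the efficient scale we need one more assumption.

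\begin{ass}\label{ass:V}
We have $p>2$, and $\E_{i-1}D_i^2$ has a local level $(\eta_t^2)$ of some order $\fb'>0$, with $\eta_t^2\ge K^{-1}\vee\rho_t^2$.
\end{ass}

\begin{rem}[Examples]\label{rem:ex}
(a) Nondegenerate centered i.i.d.\ noise that is independent of the price and has $p>2$ moments satisfies both assumptions, with $R=0$, $\rho=0$ and $d=1/2$. This includes the noise of \citet{BM}.

(b) Let $\varepsilon_i=\sum_{s\ge0}\psi_s^\top e_{i-s}$ with $\sum_ss|\psi_s|<\infty$. Here $(e_i)_{i\in\mathbb Z}$ are vector martingale differences with bounded conditional moments of order $p\ge2$. As in \citet{PS}, take $D_i=(\sum_s\psi_s)^\top e_i$. Then $U_i=F_0-F_i$, where $F$ is a linear filter of $e$ with absolutely summable coefficients. Centering $|e_l|$ conditionally and using Doob's inequality gives $\E\max_i\sum_{l=i+1}^{i+j}|e_{l-s}|\le C(j+\sqrt n)$ for all $s$. Hence (1) and (2) hold with $d=1/2$. The other conditions hold, for instance, for $e_i=(\vartheta_{(i-1)/n}w_i,\,\vartheta'_{(i-1)/n}Z_i)^\top$ with $(Z_i)$ as in (a). It suffices that $\vartheta$ and $\vartheta'$ are bounded, adapted and H\"older off $\cS$, the first of order above $\fc$, and that the long-run variance is bounded away from zero.

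(c) One may add to $R$ a centered stationary Gaussian sequence whose sums of $j$ terms have variance $\OO(j^{2H})$, $0<H<1$. By a union bound, this summand satisfies (2) for every $d<1/2-H$. It need not be independent of the price.
\end{rem}

\section{The statistical methods}\label{sec:3}

The spectral estimator subtracts a multiple of an estimated noise variance. Any error in this variance becomes a bias, so a break in the noise looks like a volatility jump. We use quadratic forms in which the squares $\varepsilon_i^2$ do not occur at all. They are tapered versions of the flat-top realized kernels of \citet{Var}, built from the efficient kernel $g_*(x)=(1+|x|)e^{-|x|}$ of \citet{BHLS}.

Divide time into bins $(kh_n,(k+1)h_n]$, $k\ge0$, with $N_n=nh_n\in\mathbb N$ observations each, and assume that $\lambda_n=\sqrt n\,h_n\ge1$. Group the bins into $m_n=\lfloor(\an h_n)^{-1}\rfloor$ blocks $I_i=\{i\an,\dots,(i+1)\an-1\}$, $0\le i<m_n$.

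Put $\ell=\log n$ and fix an even $\chi\in C^\infty(\R)$ with $\1_{[-1/2,1/2]}\le\chi\le\1_{[-1,1]}$. Define
\begin{align*}
g(x)&=\chi(\ell^{-1/4}x)\Big(1-\int_0^{|x|}\big(1-\chi(\ell^{1/4}y)\big)\,ye^{-y}\,dy\Big),\\
u(s)&=c_n\big(1-\chi(\ell^{1/2}s)\big)\big(1-\chi(\ell^{1/2}(1-s))\big)\1_{[0,1]}(s),
\end{align*}
where $c_n\to1$ makes $\int u=1$. For $b\in\mathcal B=[\ell^{7/8},\ell^{9/8}]$ let
\begin{align*}
\Psi_b(s,t)&=\tfrac12\big(u(s)+u(t)\big)\,g\big(b(s-t)\big),\\
Q_k^b(Y)&=\frac1{h_n}\sum_{i,j=1}^{N_n}\Psi_b\Big(\frac i{N_n},\frac j{N_n}\Big)\,\Delta_{kN_n+i}Y\,\Delta_{kN_n+j}Y .
\end{align*}
The variance of this bin estimate will be described by
\[
v_n(x,y,b)=2x^2\|\Psi_b\|^2+4xy\lambda_n^{-2}\|\partial_1\Psi_b\|^2+2y^2\lambda_n^{-4}\|\partial_1\partial_2\Psi_b\|^2,
\]
with $L^2$-norms on $[0,1]^2$. To deal with price jumps and outliers, we clip the estimates at a level $T_n$, writing $[x]_T=(-T_n)\vee(x\wedge T_n)$. Clipping is a standard remedy for heavy tails; see \citet{SKF} for its use in volatility estimation.

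We write $x_n\ll y_n$ if $x_n/y_n=\OO(n^{-c})$ for some $c>0$. The tuning parameters always satisfy
\begin{gather}
\sqrt{\an}\,(\an h_n)^{\fa}\log n\longrightarrow0,\label{eq:T0}\\
1\ll T_n\ll\sqrt{\an},\qquad \lambda_n^{-1}N_n^{-d}+(h_nT_n)^{1-r/2}\ll\an^{-1/2}.\label{eq:T1}
\end{gather}

\subsection{The efficient case}\label{sec:31}

Under Assumption \ref{ass:V} we use the bin length of \citet{BM} and require
\begin{equation}\tag{E}
h_n\asymp n^{-1/2}\log n,\qquad T_n^{1-p}\ll\an^{-1/2}.
\end{equation}
With $P_k(Y)=h_n^{-1}\big(\sum_{i=1}^{N_n}u(i/N_n)\Delta_{kN_n+i}Y\big)^2$, define the pilot estimates
\[
\tilde\sigma_i^2=\frac1{\an}\sum_{k\in I_i}[Q_k^{\ell}(Y)]_T,\qquad
\tilde\eta_i^2=\frac{\lambda_n^2}{\|u'\|^2}\Big(\frac1{\an}\sum_{k\in I_i}[P_k(Y)]_T-\|u\|^2\tilde\sigma_i^2\Big).
\]
Let $b_0=\ell$. For $i\ge1$, let $b_i$ be the point of $\mathcal B$ nearest to $\lambda_n|\tilde\sigma_{i-1}^2/\tilde\eta_{i-1}^2|^{1/2}$, so that $b_i$ is known when block $i$ begins. Fractions with denominator zero are read as zero. Set
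\[
\hat\sigma_k^2=[Q_k^{b_i}(Y)]_T\quad(k\in I_i),\qquad \hat v_i=v_n(|\tilde\sigma_i^2|,|\tilde\eta_i^2|,b_i),
\]
and, for $\an\le k\le(m_n-1)\an$,
\[
V_{n,k}=\frac{1}{\an\sqrt{\hat v_{\lfloor k/\an\rfloor}}}\Big(\sum_{j=k}^{k+\an-1}\hat\sigma_j^2-\sum_{j=k-\an}^{k-1}\hat\sigma_j^2\Big).
\]
The test statistics with non-overlapping and with overlapping blocks are
\[
\overline V_n=\max_{1\le i<m_n}|V_{n,i\an}|,\qquad \overline V_n^{ov}=\max_k|V_{n,k}|.
\]

\subsection{The case of wide bins}\label{sec:32}

Without Assumption \ref{ass:V}, or under strong dependence, we take longer bins. With $\bar p=p\wedge2$, condition (E) is replaced by
\begin{equation}\tag{W}
\lambda_n^{-\bar p}N_n^{1-\bar p/2}\,T_n^{1-\bar p}\ll\an^{-1/2}.
\end{equation}
The statistics are those of Section \ref{sec:31} with $b_i=\ell$ and $\tilde\eta_i^2=0$ for all $i$.

\section{Asymptotic theory}\label{sec:4}

\subsection{Limit theorems under the null hypothesis}

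Let $\gamma_m=(4\log m-2\log\log m)^{1/2}$, and let $V$ have the distribution function $\P(V\le x)=\exp(-\pi^{-1/2}e^{-x})$.

\begin{theo}\label{thm:E}
Grant Assumptions \ref{ass:X}, \ref{ass:N} and \ref{ass:V} and conditions \eqref{eq:T0}, \eqref{eq:T1} and \textup{(E)}. Under $H_0$, the statistics of Section \ref{sec:31} satisfy
\begin{gather}
\sqrt{\log m_n}\,\big(\sqrt{\an}\,\overline V_n-\gamma_{m_n}\big)\overset{d}{\longrightarrow}V,\label{eq:lim1}\\
\sqrt{\an\log m_n}\;\overline V_n^{ov}-2\log m_n-\tfrac12\log\log m_n-\log3\overset{d}{\longrightarrow}V.\label{eq:lim2}
\end{gather}
Moreover, uniformly over the $t=i\an h_n$ at distance more than $3\an h_n$ from $\cS\cup\{0\}$,
\begin{equation}\label{eq:eff}
\hat v_i=(1+o_{\P}(1))\,8\eta_t\sigma_t^3/\lambda_n .
\end{equation}
\end{theo}

The next result needs no stability of the noise variance. The variance may even be infinite.

\begin{theo}\label{thm:W}
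Grant Assumptions \ref{ass:X} and \ref{ass:N} and conditions \eqref{eq:T0}, \eqref{eq:T1} and \textup{(W)}. Under $H_0$, the statistics of Section \ref{sec:32} satisfy \eqref{eq:lim1} and \eqref{eq:lim2}.
\end{theo}

\begin{rem}[Range of validity]\label{rem:range}
Let $J\equiv0$, $p>2$ and $d>\fc$. Then Theorem \ref{thm:E} applies to every $\an\gg1$ satisfying \eqref{eq:T0}: take $r=0$ and $T_n=\an^{y}$ with $1/(2p-2)<y<1/2$. In general, for $\an=h_n^{-\beta+o(1)}$ and $T_n=h_n^{\tau-1}$, the conditions \eqref{eq:T1} and (E) become
\[
d>\frac\beta2,\qquad 1-\frac\beta2<\tau<1-\frac{\beta}{2(p-1)},\qquad r<2-\frac\beta\tau .
\]
Only one of the four bounds on $r$ in Proposition 4.3 of \citet{BM} remains. For $\beta=1/2$, those four bounds force $r<1.2$. We can allow $r\le4/3$ for every $p>2$, and any $r<3/2$ if $p$ is large enough.
\end{rem}

\begin{rem}[Scale]
Under i.i.d.\ noise, a spectral bin estimate has asymptotic variance
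\[
2\Big(\sum_{j\ge1}\big(\sigma^2+\pi^2j^2\eta^2/\lambda_n^2\big)^{-2}\Big)^{-1}\sim8\eta\sigma^3/\lambda_n,
\]
which corresponds to the efficiency bound for Gaussian noise \citep{Rei}. By \eqref{eq:eff}, the greater generality costs nothing asymptotically. The arXiv version of \citet{BM} standardizes by $8\eta\sigma^3$. We read its theorem with the factor $\lambda_n\asymp\log n$ restored, which also turns its smoothing condition into \eqref{eq:T0}.
\end{rem}

\subsection{Key ideas of the proof of the limit results}

The \emph{first step} uses that $Q_k^b$ is a continuous function of the partial sums of the data. This removes $R$, the drift and the variation of $\sigma$ inside a bin by pathwise bounds. In the \emph{second step}, the flat top cancels all squares $D_i^2$. The leading error is then a double martingale sum, which has $p$ moments rather than $p/2$. It can therefore be clipped at $T_n\ll\sqrt{\an}$ with negligible bias as soon as $p>2$. The \emph{third step} shows that the pilot estimates converge uniformly at a polynomial rate. In the \emph{fourth step}, the standardized errors are embedded in a Brownian motion whose clock is reset in each block, so no independence is needed. Finally, the windows that meet a break of the noise are shown not to contribute to the maximum.

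\subsection{Rejection rules and consistency}

For $\alpha\in(0,1)$ let $c_\alpha=-\log(-\log(1-\alpha))-\frac12\log\pi$. We obtain two tests by rejecting $H_0$ when the left-hand side of \eqref{eq:lim1}, or of \eqref{eq:lim2}, exceeds $c_\alpha$.

\begin{theo}\label{thm:P}
Under the assumptions of Theorem \ref{thm:E} or Theorem \ref{thm:W}, the rejection probability of both tests tends to $\alpha$ under $H_0$. It tends to one under $H_1(\delta_n)$ if $\sqrt{\an}\,\delta_n\to\infty$.
\end{theo}

In the first case of Remark \ref{rem:range}, jumps of size $n^{-\fa/(4\fa+2)}$ are thus detected, up to a power of $\log n$.

\subsection{Sharpness of the conditions on the noise}

Define
\[
x_d=\frac{1+2d}{2(1+d+\fc)},\qquad x_p=\frac{2(\bar p-1)}{3\bar p-2+2\fc(2-\bar p)},\qquad x_*=x_d\wedge x_p\in(0,1/2].
\]

\begin{theo}\label{thm:M}
Let $\fa\in(0,1]$, $p>1$, $d\in(-1/2,1/2]$ and $\epsilon>0$.
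\begin{enumerate}
\item[(i)] Let $r\le2/(1+\fa)$. The tests with wide bins can be tuned, depending only on $(\fa,p,d,\epsilon)$, so that the following holds under Assumptions \ref{ass:X} and \ref{ass:N}. The rejection probability tends to $\alpha$ under $H_0$ and to one under $H_1(n^{-\fc x_*+\epsilon})$.
\item[(ii)] For $K$ large enough, there are two sequences of models satisfying Assumptions \ref{ass:X} and \ref{ass:N}, with $J\equiv0$, $\cS=\emptyset$ and deterministic volatility, as follows. One satisfies $H_0$, the other satisfies $H_1(n^{-\fc x_*-\epsilon})$ for large $n$, and the total variation distance between the two laws of $(Y_0,\dots,Y_n)$ tends to zero.
\end{enumerate}
\end{theo}

The minimax detection exponent is therefore $\fc x_*$. It equals $\fa/(4\fa+2)$ if and only if $p\ge2$ and $d\ge\fc$. Neither threshold in Remark \ref{rem:range} can be lowered, for any statistic that retains this exponent. For $\fa=1/2$,
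\[
\fc x_*=\min\Big(\frac18,\ \frac{1+2d}{10+8d},\ \frac{p-1}{5p-2}\Big).
\]

\begin{rem}
The exponent $\fa/(4\fa+2)$ is known to be optimal for estimating the volatility under Gaussian noise \citep{MSH}. Theorem \ref{thm:M} identifies exponents only, not logarithmic factors or constants. In particular, for $p=2$ or $d=\fc$ we do not obtain the efficient scale. The lower bounds for $p<2$ and for $d<\fc$ use endogenous noise. The cut-offs in $g$ and $u$ were chosen for simple proofs, and we have not studied finite-sample performance.
\end{rem}

\section{Proofs}\label{sec:5}

\subsection{Notation and preliminary lemmas}

We write $h,N,\lambda,T,m$ without the index $n$, and $n$ is always large. The constants $C,c>0$ may change from line to line. The notation $x\lesssim y$ means $x\le C\ell^Cy$, and ``w.h.p.'' means with probability tending to one. By \eqref{eq:T0} and \eqref{eq:T1}, $1\ll\an\le h^{-2\fc}$. Since $Nh=\lambda^2\ge1$, we get
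\begin{equation}\label{eq:basic}
N^{-1}\le h,\quad \an h\ll1,\quad \log m\asymp\ell,\quad h^{1/3}\le\an^{-1/2},\quad h^x\ll\an^{-1/2}\ \text{ for }x>\fc .
\end{equation}
Put
\[
\kappa=\sqrt{hT},\qquad \epsilon_J=\kappa^{1-r/2},\qquad \epsilon_D=\lambda^{-1}N^{1/\bar p-1/2}.
\]
Then $\kappa\ll1$ and $\epsilon_J^2\ll\an^{-1/2}$. Condition (W) says that $\epsilon_D^{\bar p}T^{1-\bar p}\ll\an^{-1/2}$. In both cases, (E) and (W), we have $\epsilon_D\le1$.

We use the inequality of \citet{Fre}: if martingale differences are bounded by $L$ and their conditional variances add up to at most $v$, then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2Lx))$. An array of $\G_{(k+1)h}$-measurable variables $\Xi_k$ is called \emph{negligible} if, uniformly in $k$ and $\omega$,
\[
|\Xi_k|\lesssim T,\qquad |\E[\Xi_k|\G_{kh}]|\ll\an^{-1/2},\qquad \E[\Xi_k^2|\G_{kh}]\ll1 .
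\]

\begin{lem}\label{lem:neg}
For a negligible array there is $c>0$ such that all sums of at most $2\an$ consecutive terms are bounded by $\sqrt{\an}\,n^{-c}$, outside an event of probability $\OO(n^{-q})$ for every $q$.
\end{lem}

\begin{proof}
The conditional means contribute $\ll\sqrt{\an}$. For the centered terms use Freedman's inequality with $v\ll\an$ and $L\ll\sqrt{\an}$. Then take a union bound over at most $n^2$ sums.
\end{proof}

Let $x=(x_i)_{i\le N}$ be martingale differences with $\E_{i-1}|x_i|^q\le\varrho^q$ for constants $q>1$ and $\varrho$. Put $e(x)=\varrho N^{1/(q\wedge2)}$ and $x^*=\max_t|\sum_{i\le t}x_i|$. An exponent $s$ is \emph{admissible} for $x$ if $s=q\le2$, or if $q\ge2$ and $1<s\le q$.

\begin{lem}\label{lem:mart}
Let $s$ be admissible for two such sequences $x$ and $y$, and let the constants $a_{ij}$ satisfy $|a_{ij}|+N|a_{i,j+1}-a_{ij}|\le1$. Then
\[
\|x^*\|_s\le Ce(x),\qquad \Big\|\sum_{j<i}a_{ij}x_iy_j\Big\|_s\le Ce(x)e(y).
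\]
\end{lem}

\begin{proof}
We claim that $\|(Gx)^*\|_s\le Ce(x)\|\max_i|G_i|\|_s$ for predictable $(G_i)$. If $s=q\le2$, this follows from the Burkholder--Davis--Gundy inequality and the subadditivity of $z\mapsto z^{s/2}$. If $2\le s\le q$, use the same inequality and then Minkowski's inequality in $L^{s/2}$. If $s\le2\le q$, use its version with the predictable quadratic variation, which is at most $N\varrho^2\max_iG_i^2$. Now take $G_i=1$, and then $G_i=\sum_{j<i}a_{ij}y_j$. In the second case $|G_i|\le2y^*$ by summation by parts.
\end{proof}

For data $y=(y_0,\dots,y_N)$ on one bin, define the seminorm
\[
|y|_*=h^{-1/2}N^{-2}\min_{c,c'\in\R}\sum_{i=1}^N|y_1+\dots+y_i-c-c'i|\ \le\ h^{-1/2}\max_i|y_i-y_0|.
\]

\begin{lem}\label{lem:ker}
The following holds uniformly in $b\in\mathcal B$.
\begin{enumerate}
\item[(i)] Every partial derivative of $\Psi_b(s,t)$ in $(s,t,b)$ is $\lesssim1$. The function $\Psi_b$ vanishes outside $[\ell^{-1},1-\ell^{-1}]^2$ and equals $(u(s)+u(t))/2$ for $|s-t|\le\ell^{-2}$.
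\item[(ii)] For $x,y\ge0$, $v_n(x,y,b)=(1+o(1))\,(5x^2/b+2xyb/\lambda^2+y^2b^3/\lambda^4)$.
\item[(iii)] $|Q_k^b(y+y')-Q_k^b(y)|\lesssim|y'|_*(|y|_*+|y'|_*)$, and the same holds for $P_k$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The derivative bounds are clear. The function $u$ vanishes within $\ell^{-1/2}/2$ of $0$ and $1$, while $g(b(s-t))\ne0$ forces $|s-t|\le\ell^{-5/8}$. Also, $g(x)=1$ for $|x|\le\ell^{-1/4}/2$.

(ii) We have $g=\chi(\ell^{-1/4}\,\cdot)(g_*+f)$, where $|f|\le\ell^{-1/2}$, and $f',f''$ are bounded and supported in $[-\ell^{-1/4},\ell^{-1/4}]$. Hence $g\to g_*$ in the Sobolev space $H^2(\R)$. The squared $L^2(\R)$-norms of $g_*,g_*',g_*''$ are $5/2$, $1/2$ and $1/2$. With $\bar u=(u(s)+u(t))/2$, and $g,g',g''$ evaluated at $z=b(s-t)$,
\[
\partial_1\Psi_b=b\bar ug'+\tfrac12u'(s)g,\qquad \partial_1\partial_2\Psi_b=-b^2\bar ug''+\tfrac b2\big(u'(t)-u'(s)\big)g'.
\]
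Here $|u'|\le C\ell^{1/2}=o(b)$, and $\int\bar u^2(s,s-z/b)\,ds\to1$ uniformly in $|z|\le\ell^{1/4}$. So the three squared norms in $v_n$ are asymptotic to $5/(2b)$, $b/2$ and $b^3/2$.

(iii) Let $S_i=y_1+\dots+y_i$. If $(f_i)$ vanishes near both ends of the bin, then
\[
\sum_if_i\Delta_iy=\sum_i(f_i-2f_{i+1}+f_{i+2})(S_i-c-c'i)\qquad\text{for all }c,c'.
\]
Use this in both indices. The bilinear form of $Q_k^b$ is then bounded by $\|\partial_1^2\partial_2^2\Psi_b\|_\infty|y|_*|y'|_*$. The same argument applies to the kernel $u(s)u(t)$ of $P_k$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:E} and \ref{thm:W}}

The four steps below are valid under both $H_0$ and $H_1$. In the first two steps we fix a bin $k$ and number its observations $0,\dots,N$. We write $\sigma,\rho,\eta$ for the values at time $kh$. Expectations and $L^s$-norms are conditional on $\G_{kh}$, and all bounds are uniform in $k$. The bandwidth $b\in\mathcal B$ is any $\G_{kh}$-measurable variable.

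We begin by making the stability of the noise hold surely. Enlarge the filtration by an independent Brownian motion with standardized increments $w_i'$. Let $\iota$ be the first $t\le N$ at which one of the bounds
\begin{equation}\label{eq:tol}
\Big|\sum_{i\le t}\big(\E_{i-1}[D_iw_i]-\rho\big)\Big|\le Nh^{\fb}\ell,\qquad
\Big|\sum_{i\le t}\big(\E_{i-1}D_i^2-\eta^2\big)\Big|\le Nh^{\fb'}\ell
\end{equation}
fails, and let $\iota=\infty$ if there is none. Put
\[
\tilde D_i=D_i\quad(i<\iota),\qquad \tilde D_i=\rho w_i+\sqrt{\eta^2-\rho^2}\,w_i'\quad(i\ge\iota).
\]
In case (W), omit the second bound in \eqref{eq:tol} and the term with $w_i'$. The event $\{i<\iota\}$ is known at time $i-1$. So $\tilde D$ satisfies (1) and (4) of Assumption \ref{ass:N} with a larger constant, and it satisfies \eqref{eq:tol} for all $t\le N$.

Call a bin \emph{clean} if it contains no point of $\cS\cup\Theta$. All but $\OP(1)$ bins are clean. By the definition of local levels and $N^{-1}\le h$, w.h.p.\ $\tilde D=D$ on all clean bins.

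Let $J^s=\delta\1_{\{\gamma\le\kappa\}}*(\mu-\nu)$. Define idealized data on the bin by $y_0=0$ and
\[
y_i=\sum_{j\le i}(\sigma\Delta_jW+\Delta_jJ^s)+\tilde D_i,
\]
and set
\[
x_i^W=\sigma N^{-1/2}w_i,\qquad x_i^J=h^{-1/2}\Delta_iJ^s,\qquad x_i^D=N^{-1/2}\lambda^{-1}\tilde D_i .
\]
For $s\in[1\vee r,2]$, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:js}
\E_{i-1}|\Delta_iJ^s|^s\le Cn^{-1}\int_{\{\gamma\le\kappa\}}\gamma^s\,d\nu_0\le Cn^{-1}\kappa^{s-r}.
\end{equation}
Hence Lemma \ref{lem:mart} applies with
\begin{equation}\label{eq:sizes}
e(x^W)\le C\ \ (\text{any }q\ge2),\qquad e(x^J)\le C\epsilon_J\ \ (q=2),\qquad e(x^D)\le C\epsilon_D\ \ (q=p).
\end{equation}

The \emph{first step} replaces the data by $y$.

\begin{prop}\label{prop:1}
There is a negligible array $\Xi_k\ge0$ such that w.h.p., on all clean bins,
\[
\big|[Q_k^b(Y)]_T-[Q_k^b(y)]_T\big|\le\Xi_k,\qquad \big|[P_k(Y)]_T-[P_k(y)]_T\big|\le\Xi_k .
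\]
\end{prop}

\begin{proof}
Let $\Omega_k$ be the event that $\mu$ has a point with $\gamma(z)>\kappa$ in the bin. Its conditional probability is at most $Kh\kappa^{-r}=K\epsilon_J^2/T$. Off $\Omega_k$, and if $\tilde D=D$, the difference $Y-y$ consists of a constant and three further terms.

The first is a drift. It comes from $a$ and from $\delta\1_{\{|\delta|\le1,\gamma>\kappa\}}*\nu$, so its rate is at most $C(1+\kappa^{1-r})$. As $h^{1/2}\le\kappa$, its seminorm is at most $C(h^{1/2}+\epsilon_J^2)$.

The second is $\int_{kh}^{\cdot}(\sigma_s-\sigma)\,dW_s$. W.h.p.\ its quadratic variation is at most $h^{1+2\fa}\ell^2$ on all clean bins. On a given bin, the probability that this bound holds while the supremum exceeds $h^{1/2+\fa}\ell^2$ is at most $2e^{-\ell^2/2}$. So w.h.p.\ its seminorm is at most $h^{\fa}\ell^2$ on all clean bins.

The third is $R$. By Assumption \ref{ass:N}(2), $\max_k|R|_*=\OP(\lambda^{-1}N^{-d})$.

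Thus w.h.p., on every clean bin for which $\Omega_k$ does not occur,
\[
|Y-y|_*\le\epsilon_R:=\ell^3\big(\lambda^{-1}N^{-d}+h^{\fa}+h^{1/2}+\epsilon_J^2\big)\ll\an^{-1/2}.
\]
By Lemma \ref{lem:ker}(iii), the asserted inequalities hold with
\[
\Xi_k=2T\1_{\Omega_k}+\min\big\{2T,\ \ell^C\epsilon_R(1+|y|_*)\big\}.
\]
Since $|y|_*\le(x^W)^*+(x^J)^*+(x^D)^*$, Lemma \ref{lem:mart} gives $\E|y|_*\le C$. Therefore $\E\Xi_k\ll\an^{-1/2}$ and $\E\Xi_k^2\le4T\,\E\Xi_k\ll1$.
\end{proof}

The \emph{second step} extracts a martingale. In case (W), the second argument of $v_n$ is always read as zero.

\begin{prop}\label{prop:2}
There are $\G_{(k+1)h}$-measurable $\xi_k$ with $|\xi_k|\le2T$ and $\E[\xi_k|\G_{kh}]=0$ such that the array $[Q_k^b(y)]_T-\sigma_{kh}^2-\xi_k$ is negligible and
\begin{equation}\label{eq:var}
\varsigma_k^2:=\E[\xi_k^2|\G_{kh}]=v_n(\sigma_{kh}^2,\eta_{kh}^2,b)+\OO(n^{-c}).
\end{equation}
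\end{prop}

\begin{proof}
\emph{Decomposition.} Let $\nabla$ be the forward difference quotient with step $1/N$, and $u_i=u(i/N)$. Summation by parts in the noise gives $Q_k^b(y)=\sum_{i,j}x_i^\top A_{ij}x_j$, where
\[
x_i=\binom{x_i^W+x_i^J}{x_i^D},\qquad
A_{ij}=\begin{pmatrix}\Psi_b&-\nabla_2\Psi_b\\-\nabla_1\Psi_b&\nabla_1\nabla_2\Psi_b\end{pmatrix}\Big(\frac iN,\frac jN\Big).
\]
By Lemma \ref{lem:ker}(i), $\nabla_1\nabla_2\Psi_b$ vanishes on the diagonal, and
\begin{equation}\label{eq:dec}
Q_k^b(y)=\sum_iu_i(x_i^W+x_i^J)^2-\sum_i\nabla u_i\,(x_i^W+x_i^J)\,x_i^D+2\sum_{j<i}x_i^\top A_{ij}x_j .
\end{equation}
Let $\bar x_i=(x_i^W,x_i^D)^\top$ in case (E) and $\bar x_i=(x_i^W,0)^\top$ in case (W). The leading term is
\[
M=2\sum_{j<i}\bar x_i^\top A_{ij}\bar x_j .
\]
Take $q=p$ in case (E), and $q>2$ large in case (W). By Lemma \ref{lem:mart} and \eqref{eq:sizes},
\begin{equation}\label{eq:M}
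\E M=0,\qquad \E|M|^q\lesssim1,\qquad T^{1-q}\ll\an^{-1/2}.
\end{equation}

We claim that $Q_k^b(y)-\sigma^2-M$ is a sum of a bounded number of terms $F$, each of which satisfies, for some $s=s(F)\in[1,2]$,
\begin{equation}\label{eq:F}
T^{1-s}\,\E|F|^s\ll\an^{-1/2},\qquad\text{and}\qquad \E F=0\ \text{ if }s>1 .
\end{equation}
We go through the terms of \eqref{eq:dec}, using \eqref{eq:basic}.

(a) The remaining off-diagonal sums are centered, and Lemma \ref{lem:mart} applies to them. In case (W), those containing $x^D$ have $L^{\bar p}$-norm $\lesssim\epsilon_D$, so \eqref{eq:F} holds with $s=\bar p$. All others contain $x^J$ and have $L^2$-norm $\lesssim\epsilon_J$, so \eqref{eq:F} holds with $s=2$. For the diagonal terms below we take $s=1$.

(b) We have $\E|\sum_iu_i(x_i^W)^2-\sigma^2|\lesssim N^{-1/2}$ and $\E\sum_iu_i(x_i^J)^2\le C\epsilon_J^2$.

(c) Consider the diagonal sums with $x_i^Jx_i^W$ and $x_i^Jx_i^D$. Apply H\"older's inequality with exponents $3/2$ and $3$, using Assumption \ref{ass:N}(4) if $p<3$. Their $L^1$-norms are $\lesssim\sqrt n\max_i\|\Delta_iJ^s\|_{3/2}$. Now use \eqref{eq:js} with $s=r\vee3/2$, and $n^{-1/2}\le h$. For $r<3/2$ the bound is $Ch^{1/3}\kappa^{1-2r/3}\ll\an^{-1/2}$. For $r\ge3/2$ it is $Ch^{(2-r)/r}\le C\epsilon_J^2$.

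(d) The last term is $\sigma\lambda^{-1}N^{-1}\sum_i\nabla u_i\,w_i\tilde D_i$, up to its sign. Since $\sum_i\nabla u_i=0$, summation by parts and \eqref{eq:tol} show that its predictable part is $\lesssim h^{\fb}$. Choose $s'\in(1,\bar p)$ with $1/s'-1/\bar p\le1/10$. The products $w_i\tilde D_i$ have bounded conditional moments of order $s'$. By Lemma \ref{lem:mart}, the martingale part has $L^1$-norm
\[
\lesssim\lambda^{-1}N^{1/s'-1}\le\epsilon_DN^{-2/5}\le h^{2/5}.
\]
This proves the claim.

\emph{Clipping.} Put $\xi_k=[M]_T-\E[M]_T$ and $\Xi'=[Q_k^b(y)]_T-\sigma^2-\xi_k$. Since $\sigma^2\le T/2$,
\[
\big|Q_k^b(y)-[Q_k^b(y)]_T\big|=\big(|Q_k^b(y)|-T\big)_+\le C\Big(T^{1-q}|M|^q+\sum_FT^{1-s(F)}|F|^{s(F)}\Big).
\]
So \eqref{eq:M} and \eqref{eq:F} give $|\E\Xi'|\ll\an^{-1/2}$. Next,
\[
|\Xi'|\le\sum_F(|F|\wedge2T)+\sigma^2\1_{\{|M|>T/2\}}+\big|\E[M]_T\big| .
\]
Here $\E(|F|\wedge2T)^2\le(2T)^{2-s}\E|F|^s\ll T/\sqrt{\an}$, and the other two terms are controlled by \eqref{eq:M}. Hence $\E\Xi'^2\ll1$, and $\Xi'$ is negligible. Moreover, $|\varsigma_k^2-\E M^2|\lesssim T^{2-q}\ll1$.

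\emph{Variance.} It remains to compute $\E M^2$. Let
\[
\Sigma_i=N\,\E_{i-1}[\bar x_i\bar x_i^\top],\qquad
\Sigma=\begin{pmatrix}\sigma^2&\sigma\rho/\lambda\\\sigma\rho/\lambda&\eta^2/\lambda^2\end{pmatrix},
\]
with $\Sigma=\operatorname{diag}(\sigma^2,0)$ in case (W). These matrices are bounded. By \eqref{eq:tol},
\begin{equation}\label{eq:Sig}
\max_{t\le N}\Big|\sum_{i\le t}(\Sigma_i-\Sigma)\Big|\le N\epsilon\qquad\text{for some }\epsilon=n^{-c}\ge1/N .
\end{equation}
With $G_i=\sum_{j<i}A_{ij}\bar x_j$ we have $\E M^2=4N^{-1}\sum_i\E[G_i^\top\Sigma_iG_i]$. Orthogonality gives $\|G_i\|_2\lesssim1$ and $\|G_i-G_{i'}\|_2\lesssim(|i-i'|/N)^{1/2}$. Split $\{1,\dots,N\}$ into $\OO(\epsilon^{-1/2})$ runs of length at most $N\epsilon^{1/2}$. Freeze $G_i$ on each run and apply \eqref{eq:Sig} to the run. This yields
\[
\Big|N^{-1}\sum_i\E[G_i^\top(\Sigma_i-\Sigma)G_i]\Big|\lesssim\epsilon^{1/4}+\epsilon^{1/2}.
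\]
Further, $\E[G_iG_i^\top]=N^{-1}\sum_{j<i}A_{ij}\E[\Sigma_j]A_{ij}^\top$. By summation by parts and \eqref{eq:Sig}, replacing $\E[\Sigma_j]$ by $\Sigma$ costs $\lesssim\epsilon$. Let $A(s,t)$ be the matrix $A_{ij}$ with derivatives in place of difference quotients. Riemann approximation and $A(t,s)=A(s,t)^\top$ give
\[
\E M^2=2\int_0^1\!\!\int_0^1\tr\big(\Sigma A\Sigma A^\top\big)\,ds\,dt+\OO(n^{-c}).
\]
Each row of $A$ has the form $(f,-f')$ as a function of $t$, with $f$ compactly supported in $(0,1)$. For two such rows, the off-diagonal entries of $\Sigma$ contribute $-\Sigma_{12}\int(f_1f_2)'=0$ to $\int(f_1,-f_1')\Sigma(f_2,-f_2')^\top dt$. The same holds for the columns as functions of $s$. So both copies of $\Sigma$ may be replaced by their diagonal parts. The double integral term then equals $v_n(\sigma^2,\eta^2,b)$, which proves \eqref{eq:var}.
\end{proof}

The bins that are not clean contribute $\OP(T)$ to any sum. Hence Propositions \ref{prop:1} and \ref{prop:2} and Lemma \ref{lem:neg} show that w.h.p., for all sets $I$ of at most $\an$ consecutive bins,
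\begin{equation}\label{eq:exp}
\Big|\sum_{k\in I}\big([Q_k^b(Y)]_T-\sigma_{kh}^2-\xi_k\big)\Big|\le\sqrt{\an}\,n^{-c}.
\end{equation}
This applies to $b=\ell$, and also to $b=b_i$ on $I_i$, because $b_i$ is $\G_{i\an h}$-measurable. The \emph{third step} treats the pilot estimates.

\begin{prop}\label{prop:3}
W.h.p., $|\tilde\sigma_i^2-\an^{-1}\sum_{k\in I_i}\sigma_{kh}^2|\le n^{-c}$ for all $i$. In case \textup{(E)}, also $|\tilde\eta_i^2-\an^{-1}\sum_{k\in I_i}\eta_{kh}^2|\le n^{-c}$ for all $i$.
\end{prop}

\begin{proof}
By Freedman's inequality, w.h.p.\ all block averages of martingale differences bounded by $2T$ are at most $T\ell/\sqrt{\an}\ll1$. With \eqref{eq:exp}, this proves the first claim.

For the second claim we use the notation for a fixed bin. We have $P_k(y)=(\Lambda+\Lambda^J)^2$, where $\Lambda=\sum_i(u_i,-\nabla u_i)\bar x_i$ and $\Lambda^J=\sum_iu_ix_i^J$. Lemma \ref{lem:mart} gives $\|\Lambda\|_p\lesssim1$ and $\|\Lambda^J\|_2\le C\epsilon_J$. Therefore
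\[
\E\big|[P_k(y)]_T-\Lambda^2\big|\lesssim\epsilon_J+T^{1-p/2}\ll1 .
\]
By \eqref{eq:Sig}, summation by parts and $\int uu'=0$,
\[
\E\Lambda^2=\sigma^2\|u\|^2+\eta^2\lambda^{-2}\|u'\|^2+\OO(n^{-c}).
\]
Apply the first observation to $[P_k(y)]_T-\E[P_k(y)]_T$, and pass from $y$ to $Y$ by Proposition \ref{prop:1}. The claim follows, since $\|u'\|\ge\|u\|_\infty\ge1$ and $\lambda\lesssim1$.
\end{proof}

From now on, $\xi_k$ and $\varsigma_k$ refer to the bandwidths $b_i$. By Proposition \ref{prop:3}, w.h.p.\ the pilot estimates in use lie in a fixed compact subset of $(0,\infty)$. Then $b_i\asymp\ell$, and the projection onto $\mathcal B$ is inactive. Lemma \ref{lem:ker}(ii) and \eqref{eq:var} give, w.h.p.\ and for all $i$ and $k$,
\begin{equation}\label{eq:order}
c/\ell\le\hat v_i\le C/\ell,\qquad c/\ell\le\varsigma_k^2\le C/\ell .
\end{equation}
The weaker bound $\varsigma_k^2\ge c\ell^{-9/8}$ holds surely. So $\zeta_k=\xi_k/\varsigma_k$ are martingale differences with conditional variance one and $|\zeta_k|\lesssim T$. The \emph{fourth step} couples them with a Brownian motion.

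\begin{prop}\label{prop:4}
On an extension of the probability space there is a standard Brownian motion $B$ such that w.h.p.
\[
\max_{i<m}\ \max_{j\le\an}\Big|\an^{-1/2}\sum_{k=i\an}^{i\an+j-1}\zeta_k-\big(B(i+j/\an)-B(i)\big)\Big|\le n^{-c}.
\]
\end{prop}

\begin{proof}
Let $\epsilon=n^{-c}$ be a bound for all $|\zeta_k|/\sqrt{\an}$. We use the Skorokhod embedding for martingales \citep[Theorem A.1]{HH}. It provides a Brownian motion $B'$ in some filtration $(\mathcal H_t)$ and stopping times $0=\tau_0\le\tau_1\le\dots$ with $B'(\tau_k)=\an^{-1/2}\sum_{j<k}\zeta_j$. The conditional mean of $\tau_{k+1}-\tau_k$ is the conditional variance of the next increment. Its conditional $q$-th moment is at most $C_q$ times the conditional $2q$-th moment of that increment. Thus, for $q\ge2$,
\[
\E[\tau_{k+1}-\tau_k|\mathcal H_{\tau_k}]=\an^{-1},\qquad \E[(\tau_{k+1}-\tau_k)^q|\mathcal H_{\tau_k}]\le C_q\,\epsilon^{2q-2}\an^{-1}.
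\]
Put $t_{ij}=\tau_{i\an+j}-\tau_{i\an}$. Rosenthal's inequality for martingales gives $\E\max_{j\le\an}|t_{ij}-j/\an|^q\le C_q\epsilon^q$. Taking $q$ large, w.h.p.\ $|t_{ij}-j/\an|\le\epsilon^{1/2}$ for all $i$ and $j$.

Take further independent Brownian motions $B_i''$ and define
\[
B_i(t)=B'\big(\tau_{i\an}+(t\wedge t_{i,\an})\big)-B'(\tau_{i\an})+B_i''\big((t-t_{i,\an})_+\big).
\]
By the strong Markov property, $B_i$ is a Brownian motion independent of $B_0,\dots,B_{i-1}$. The normalized partial sums in block $i$ equal $B_i(t_{ij})$. By a union bound, w.h.p.\ every $B_i$ varies by at most $\epsilon^{1/4}\ell$ on each subinterval of $[0,2]$ of length $\epsilon^{1/2}$. Let $B$ be the concatenation of the paths $B_i|_{[0,1]}$, continued independently after time $m$.
\end{proof}

\noindent\emph{Completion of the proof.}
Assume $H_0$ and put $\Gamma(t)=B(t+1)-2B(t)+B(t-1)$. Lemmas 1 and 2 of \citet{WZ} give, as $m\to\infty$,
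\begin{equation}\label{eq:WZ}
\begin{gathered}
\sqrt{\log m}\,\Big(\max_{1\le i<m}|\Gamma(i)|-\gamma_m\Big)\overset d\longrightarrow V,\\
\sqrt{\log m}\sup_{1\le t\le m-1}|\Gamma(t)|-2\log m-\tfrac12\log\log m-\log3\overset d\longrightarrow V .
\end{gathered}
\end{equation}
Restricting the supremum to the points $k/\an$ changes it by $\OP(\sqrt{\ell/\an})$.

Call $k$ \emph{regular} if $kh$ is at distance more than $3\an h$ from $\cS\cup\{0\}$. Let $k$ be regular, $i=\lfloor k/\an\rfloor$ and $k-\an\le j<k+\an$. The bandwidth of bin $j$ and the estimate $\hat v_i$ use only the pilots of blocks $i-2$, $i-1$ and $i$. These blocks lie within $3\an h$ of $kh$. By Proposition \ref{prop:3}, H\"older continuity, \eqref{eq:var} and Lemma \ref{lem:ker}(i), w.h.p.\ both $\varsigma_j^2$ and $\hat v_i$ are within $n^{-c}$ of
\[
v_n\big(\sigma_{kh}^2,\eta_{kh}^2,\lambda\sigma_{kh}/\eta_{kh}\big)\quad\text{in case (E)},\qquad v_n(\sigma_{kh}^2,0,\ell)\quad\text{in case (W)},
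\]
for all such $k$ and $j$. With Lemma \ref{lem:ker}(ii), this proves \eqref{eq:eff}.

Write $\xi_j=\varsigma_{k-\an}\zeta_j+(\varsigma_j-\varsigma_{k-\an})\zeta_j$. For each $k$, the array
\[
(\varsigma_j-\varsigma_{k-\an})\,\1_{\{|\varsigma_j-\varsigma_{k-\an}|\le n^{-c}\}}\,\zeta_j,\qquad j\ge k-\an,
\]
is negligible. For small $c$, the indicators equal one w.h.p.\ on all regular windows. Apply Lemma \ref{lem:neg} with a union bound over $k$. Together with \eqref{eq:exp}, \eqref{eq:order}, Proposition \ref{prop:4} and $\sup_{t\le m-1}|\Gamma(t)|=\OP(\sqrt\ell)$, this gives
\begin{equation}\label{eq:reg}
\max_{k\text{ regular}}\big|\sqrt{\an}\,V_{n,k}-\Gamma(k/\an)\big|=\OP\big(n^{-c}+\sqrt{\an\ell}\,(\an h)^{\fa}\big)=o_{\P}(\ell^{-1/2}),
\end{equation}
where the last equality is \eqref{eq:T0}.

It remains to show that
\begin{equation}\label{eq:irr}
\max_{k\text{ not regular}}\big(\sqrt{\an}\,|V_{n,k}|+|\Gamma(k/\an)|\big)=\OP(1).
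\end{equation}
Let $\zeta_j'$ be either $\zeta_j$ or $\sqrt\ell\,\xi_j\1_{\{\varsigma_j^2\le C/\ell\}}$, and zero outside $0\le j<m\an$. These are martingale differences with bounded conditional variances, and $|\zeta_j'|\ll\sqrt{\an}$. With $k(t)=\lceil t/h\rceil-1$, put
\[
H_t^{\pm}=\an^{-1/2}\max_{j\le5\an}\Big|\sum_{l=1}^j\zeta'_{k(t)\pm l}\Big| .
\]
By \eqref{eq:T0}, \eqref{eq:exp}, \eqref{eq:order} and Proposition \ref{prop:4}, it suffices to prove that $H_t^++H_t^-=\OP(1)$ uniformly in $t\in\cS\cup\{0\}$.

If $S$ is a stopping time, then $k(S)+1$ is a stopping time for $(\G_{kh})_k$. Doob's inequality gives $\E(H_S^+)^2\le C$, and $\cS$ consists of $\OP(1)$ stopping times. The process $H^-$ is predictable, and $\E(H_t^-)^2\le C$ for every fixed $t$, again by Doob's inequality. The compensation formula for the counting process now yields
\[
\E\sum_{t\in\cS}(H_t^-)^2\le KC+K\int_0^1\E(H_t^-)^2\,dt\le2KC .
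\]
This proves \eqref{eq:irr}. Since $\max_i|\Gamma(i)|\to\infty$ in probability, w.h.p.\ all maxima over the grid are attained at regular indices. So \eqref{eq:lim1} and \eqref{eq:lim2} follow from \eqref{eq:WZ} and \eqref{eq:reg}.\qed

\subsection{Proof of Theorem \ref{thm:P}}

The statement on the level follows from \eqref{eq:lim1} and \eqref{eq:lim2}. Under $H_1(\delta_n)$, let $k$ be a multiple of $\an$ nearest to $\theta/h$. W.h.p.\ $V_{n,k}$ is defined, and its window contains no other point of $\Theta$. Since $|kh-\theta|\le\an h/2$, the averages of $\sigma_{jh}^2$ over the two halves of the window differ by at least $\delta_n/3-\OP((\an h)^{\fa})$.

Apply Freedman's inequality to $\xi_j\1_{\{\varsigma_j^2\le C/\ell\}}$. With a union bound and \eqref{eq:order}, w.h.p.\ all block sums of the $\xi_j$ are at most $C\sqrt{\an}$ in absolute value. By \eqref{eq:exp} and \eqref{eq:order}, w.h.p.
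\[
\sqrt{\an}\,\overline V_n^{ov}\ge\sqrt{\an}\,\overline V_n\ge c\sqrt\ell\,\big(\sqrt{\an}\,\delta_n/3-C\big).
\]
The critical values on this scale are $\OO(\sqrt\ell)$, so both tests reject w.h.p.\qed

\subsection{Proof of Theorem \ref{thm:M}}

(i) Take $x\in(0,x_*)$ with $\fc x>\fc x_*-\epsilon$. Set $N=\lceil n^{1-x}\rceil$, $h=N/n$, $\an=\lfloor h^{-2\fc}\ell^{-3}\rfloor$ and $T=\an^y$ with $0<y<1/2$. Then $\lambda\ge1$, and \eqref{eq:T0} holds. Up to logarithms, $\sqrt{\an}\lambda^{-1}N^{-d}$ and $\an^{1-\bar p/2}\lambda^{-\bar p}N^{1-\bar p/2}$ are powers of $n$ with exponents
\[
x(1+d+\fc)-\tfrac12-d\qquad\text{and}\qquad x\big(\tfrac32\bar p-1+\fc(2-\bar p)\big)-(\bar p-1).
\]
Both are negative, since $x<x_*$. The second shows that (W) holds for $y$ close to $1/2$. Finally, $hT\ll h^{1-\fc}$ and $1-r/2\ge\fc/(1-\fc)$, so $(hT)^{1-r/2}\ll h^{\fc}\le\an^{-1/2}$. Thus \eqref{eq:T1} holds, and Theorem \ref{thm:P} applies.

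\medskip\noindent
(ii) Take $x\in(x_*,1)$ with $\fc x<\fc x_*+\epsilon$, and now put
\[
N=\lceil n^{1-x}\rceil,\qquad h=N/n,\qquad \delta_n=h^{\fc}/\ell,\qquad H=\delta_n^{1/\fa},\qquad \varrho=h^{1/2+\fc}.
\]
Then $h\ll H\le h^{1-2\fc}$ and $H\delta_n^2/h\to0$. Let $(Z_i)$ be i.i.d.\ standard normal and independent of $W$. The null model is $Y_i=W_{i/n}+Z_i$, with law $\P_0$. Under the alternative,
\[
X=W+\Phi,\qquad \Phi_t=\int_0^t\phi(s)\,dW_s,\qquad \phi(s)=\big(\delta_n-|s-\tfrac12|^{\fa}\big)_+\1_{\{s\ge1/2\}} .
\]
The volatility $1+\phi$ satisfies $H_1(\delta_n)$, and $\delta_n\ge n^{-\fc x_*-\epsilon}$.

\emph{Tracking the perturbation by a predictable drift.} Let $C_j=\{jN+1,\dots,(j+1)N\}$ and $f_i=0$ on $C_0$. On $C_{j+1}$, let $f_i$ be the unique affine function of $i$ with
\[
\sum_{i\in C_{j+1}}f_i=\sum_{i\in C_j}\Delta_i\Phi,\qquad \sum_{i\in C_{j+1}}if_i=\sum_{i\in C_j}i\,\Delta_i\Phi .
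\]
In the variable $t=i/N-j$, this is a linear system for the two coefficients of $Nf_i$. Its matrix converges to the Gram matrix of $1$ and $t$ on $[1,2]$, and its right-hand sides have variance at most $\delta_n^2h$. So $f_i$ is predictable and centered Gaussian, with $\E f_i^2\le C\delta_n^2h/N^2$.

Put $z_i=\sum_{l\le i}(\Delta_l\Phi-f_l)$. The sequence $\Delta\Phi-f$ is a sum over $j$ of sequences that are supported on $C_j\cup C_{j+1}$ and orthogonal to affine functions. The first and second partial sums of each of these vanish outside $C_j\cup C_{j+1}$. Hence $z_i$ and $N^{-1}\sum_{l\le i}z_l$ are centered Gaussian with variance at most $C\delta_n^2h=C\varrho^2/\ell^2$. Thus w.h.p.
\begin{equation}\label{eq:z}
\max_i|z_i|\le\varrho,\qquad \max_i\Big|\sum_{l\le i}z_l\Big|\le N\varrho .
\end{equation}
Both $f_i$ and $z_i$ vanish outside a deterministic set $\mathcal I$ of at most $CnH$ indices.

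The sequence $X_i'=X_{i/n}-z_i$ has increments $\Delta_iW+f_i$. By the chain rule and convexity, its Kullback--Leibler divergence from $(W_{i/n})$ is at most
\begin{equation}\label{eq:KL}
\frac n2\sum_i\E f_i^2\le CH\delta_n^2/h\longrightarrow0 .
\end{equation}
By Pinsker's inequality, the total variation distance between the law of $(X_i'+Z_i)$ and $\P_0$ tends to zero. It remains to hide $z$ in the noise. Since $x>x_*$, one of the following three cases applies. In each of them $\rho=0$, and the filtration is generated by $W$ and the auxiliary variables up to the current time.

\emph{Case $x>x_d$.} Take $D_i=Z_i$ and $R_i=-z_i$, so that $Y_i=X_i'+Z_i$. On the event \eqref{eq:z}, for $l\le j$,
\[
|U_{i+l}-U_i|\le2\varrho\,(j\wedge N)\le2\varrho\,N^{1/2+d}j^{1/2-d}.
\]
Since $x>x_d$, we have $\varrho N^{1/2+d}\to0$. So Assumption \ref{ass:N} holds.

\emph{Case $p<2$ and $x>x_p$.} We balance the shift by rare outliers, as in lower bounds for heavy-tailed mean estimation \citep{DLLO}. Let $(\beta_i)$ be i.i.d.\ Bernoulli variables with mean $\pi_n=\varrho^{p/(p-1)}$, independent of $(W,Z)$. Let $\bar z_i$ be $z_i$ clipped at $\pm\varrho$. Take $R=0$ and
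\[
D_i=Z_i+\bar z_i\,(\beta_i/\pi_n-1).
\]
Given $W$ and the past, the second summand is centered, and its $p$-th absolute moment is at most $\varrho^p(\pi_n^{1-p}+1)\le2$. So Assumption \ref{ass:N} holds. Since $x>x_p$,
\[
nH\pi_n\le n\,h^{1-2\fc+(1/2+\fc)p/(p-1)}\longrightarrow0 .
\]
Hence w.h.p.\ $\beta_i=0$ for all $i\in\mathcal I$. Together with \eqref{eq:z}, this shows that w.h.p.\ $Y_i=X_i'+Z_i$ for all $i$.

\emph{Case $x>1/2$.} Take $\varepsilon_i=Z_i$, so that $Y_i=X_i'+(z_i+Z_i)$. By the chain rule and convexity, the divergence of $(X',z+Z)$ from $((W_{i/n}),Z)$ is at most the bound in \eqref{eq:KL} plus
\[
\frac12\sum_i\E z_i^2\le C\,nh^2\cdot H\delta_n^2/h\longrightarrow0 .
\]

In all three cases, the total variation distance between the law of the data and $\P_0$ tends to zero.\qed

\end{document}
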